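\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Ss}{\mathbb{S}}
\newcommand{\As}{\mathbb{A}}
\newcommand{\Vf}{V^\mathrm{f}}

\newtheorem{theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}

\begin{document}

\title{Tuning the Cost of Economic NMPC using $Q$-Learning: A Sharp Convergence Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An Economic Nonlinear Model Predictive Control (ENMPC) scheme can represent the optimal policy of a Markov decision process with a wrong model and any horizon, provided that its costs are suitably modified. $Q$-learning is commonly used to search for these costs. We ask whether the model and the horizon, which do not matter for the representation, matter for the search. We consider discounted problems on compact sets, schemes with a fixed model, unique solutions and costs affine in the parameters, and projected $Q$-learning with decreasing step sizes and persistently exciting data. Let $\gamma$ be the discount factor, $\epsilon$ the exploration probability, and $\rho$ the error that the scheme makes in predicting its own parametric sensitivities one step ahead, relative to the excitation. We prove that if the parametrization contains the right costs and $\gamma/\sqrt{1-\epsilon}+2\rho^2<1$, then $Q$-learning finds them almost surely, from any initial guess. The condition is sharp in the worst case: whenever the left-hand side exceeds one, there is a scheme on which $Q$-learning stays trapped at a suboptimal policy. For strongly convex MPC with a stable linear model, $\rho^2$ is at most proportional to the one-step model error plus $\gamma^N$, where $N$ is the horizon. A linear-quadratic example shows that a short horizon can defeat the learning even when the model and the terminal cost are exact.
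\end{abstract}

\section{Introduction}

Reinforcement Learning (RL) improves a control policy from observed state transitions and costs. On large or continuous state spaces it needs a function approximator, and the choice of approximator decides both which policies can be represented and which ones the learning reaches.

Gros and Zanon \cite{GZ} proposed an Economic Nonlinear Model Predictive Control (ENMPC) scheme for this role. Their central theorem states that, under a finiteness condition, a scheme based on a wrong model delivers the optimal policy and value functions of the real system once its stage and terminal costs are suitably modified. The modified costs depend on the unknown system, and they suggest finding them by $Q$-learning. The representation theory has since been extended to undiscounted schemes \cite{Kordabad} and complemented by optimality conditions on the model \cite{Anand}, and the approach has been carried over to robust MPC \cite{Safe}.

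The theorem of \cite{GZ} holds for every horizon and does not ask the model to be accurate. It therefore leaves unexplained what the model and the horizon are for, once the cost parametrization is rich enough. A natural place to look for an answer is the learning process, for which \cite{GZ} offers no guarantee.

The general theory of $Q$-learning gives little reason to expect one. With a linear approximator, convergence is known under a strong condition relating a fixed behavior policy to all greedy policies \cite{Melo}. With a nearly greedy behavior policy the parameters remain bounded \cite{Meyn,Liu}, but the algorithm can have several equilibria even if the basis contains the optimal action-value function \cite{Mehta}. With a nonlinear approximator, even the evaluation of a fixed policy can diverge \cite{TVR}, and global convergence has been obtained for well-conditioned approximators having at least as many parameters as there are states \cite{BB}. An ENMPC scheme has few parameters, and its value depends on them nonlinearly.

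In this paper, we show that an ENMPC scheme is nonetheless a favorable approximator. If its costs are affine in the parameters, then so is its Bellman error, up to a \emph{prediction defect} caused by the model error and the finite horizon. We work with discounted problems on compact sets, a fixed model, unique ENMPC solutions and persistently exciting data, and we denote by $\rho$ the size of the defect relative to the excitation. If the parametrization contains the right costs, we prove that projected $Q$-learning with decreasing step sizes converges to them globally and almost surely when
\begin{align}
\frac{\gamma}{\sqrt{1-\epsilon}}+2\rho^2<1, \label{eq:Condition}
\end{align}
where $\gamma$ is the discount factor and $\epsilon$ the exploration probability. If it contains them only approximately, the asymptotic error is at most proportional to the approximation error. Conversely, for every triple $(\gamma,\epsilon,\rho)$ that strictly violates \eqref{eq:Condition}, we construct a scheme on which the learning fails.

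One consequence is that two models can require the very same modified cost, while $Q$-learning finds that cost with only one of them. Another is a convergence guarantee for strongly convex, input-constrained linear MPC with a sufficiently accurate stable model and a sufficiently long horizon.

Several ingredients of the proof have antecedents. The stabilizing effect of on-policy data goes back to \cite{TVR}, and its use for nearly greedy policies to \cite{Meyn}. Analyses along a single trajectory appear in \cite{SW} for linear temporal-difference learning, and positive-real arguments in \cite{Ljung} for recursive identification. The squared parameter norm serves as a Lyapunov function for homogeneous approximators in \cite{BB}. Learning a reward correction for an approximate model is studied in \cite{OSVI}, with different algorithms. We are not aware of an earlier global convergence proof for the $Q$-learning of \cite{GZ}, or of a threshold of the form \eqref{eq:Condition}.

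Section \ref{sec:Setting} introduces the scheme, the algorithm and the prediction defect. Section \ref{sec:Convergence} proves convergence, and Section \ref{sec:Sharp} proves that \eqref{eq:Condition} is sharp. Section \ref{sec:Linear} bounds the defect for linear MPC. Section \ref{sec:LQ} separates the roles of the model and the horizon in the linear-quadratic case.

\section{$Q$-Learning of the ENMPC Cost} \label{sec:Setting}

The real system is a Markov decision process with states in $\Ss$, inputs in $\As$ and transition probabilities $\Pb[s_+\,|\,s,a]$. Both sets are compact subsets of Euclidean spaces. The stage cost $L$ is bounded and measurable, and $0<\gamma<1$. We assume that the Bellman equations
\begin{align*}
Q_\star(s,a)&=L(s,a)+\gamma\,\E[V_\star(s_+)\,|\,s,a],\\
V_\star(s)&=\min_a Q_\star(s,a)
\end{align*}
have a bounded solution, which is then unique, and we write $\pi_\star$ for the optimal policy. Throughout, $|\cdot|$ is the Euclidean norm and $\nabla$ is the gradient with respect to the parameters $\theta$.

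\subsection{The Parametrized Scheme}

Let $f:\Ss\times\As\to\Ss$ be a fixed continuous model, and let $\Theta$ be a compact convex set of parameters. The initial cost $\lambda_\theta(s)$, the stage cost $l_\theta(s,a)$ and the terminal cost $\Vf_\theta(s)$ are affine in $\theta$, with coefficients that are continuous in $(s,a)$. This covers fully parametrized quadratic costs, and state constraints relaxed by a fixed $\ell_1$ penalty. For a horizon $n$ we define
\begin{subequations}\label{eq:OCP}
\begin{align}
U^n_\theta(s)=\min_{u}\ \ &\gamma^n\Vf_\theta(x_n)+\sum_{j=0}^{n-1}\gamma^j l_\theta(x_j,u_j) \label{eq:OCP:cost}\\
\mathrm{s.t.}\ \ &x_{j+1}=f(x_j,u_j),\quad x_0=s,\quad u_j\in\As.
\end{align}
\end{subequations}
The ENMPC scheme with horizon $N\ge1$ has the value functions
\begin{align*}
V_\theta(s)&=\lambda_\theta(s)+U^N_\theta(s),\\
Q_\theta(s,a)&=\lambda_\theta(s)+l_\theta(s,a)+\gamma U^{N-1}_\theta(f(s,a)),
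\end{align*}
and its policy $\pi_\theta(s)$ is the first optimal input for $n=N$. We allow $N=\infty$, in which case $N-1=\infty$, $\gamma^N=0$ and there is no terminal cost.

Define the modified stage cost
\begin{align*}
\hat L(s,a)=Q_\star(s,a)-\gamma V_\star(f(s,a)).
\end{align*}
By \cite[Theorem 1 and Corollary 1]{GZ}, the choice $l_\theta=\hat L$, $\Vf_\theta=V_\star$, $\lambda_\theta=0$ yields $Q_\theta=Q_\star$ for every $f$ and $N$. The conditions of these results hold here because $V_\star$ is bounded and $\gamma<1$.

\begin{Assumption}\label{ass:Unique}
For $n\in\{N-1,N\}$, problem \eqref{eq:OCP} has a unique solution for all $s\in\Ss$ and $\theta\in\Theta$.
\end{Assumption}

\subsection{The Algorithm}

We study the $Q$-learning of \cite{GZ}, with the observed cost $L$ in the Temporal-Difference (TD) error and with a Euclidean projection $\Pi$ onto $\Theta$:
\begin{subequations}\label{eq:QL}
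\begin{align}
\tau_k&=L(s_k,a_k)+\gamma V_{\theta_k}(s_{k+1})-Q_{\theta_k}(s_k,a_k),\\
\theta_{k+1}&=\Pi\left(\theta_k+\alpha_k\tau_k\nabla Q_{\theta_k}(s_k,a_k)\right). \label{eq:QL:update}
\end{align}
\end{subequations}
The step sizes are deterministic, positive and nonincreasing, with $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. The data form a single trajectory of the real system. We write $\mathcal F_k$ for the history up to and including $(s_k,a_k)$, and $\E_k$ for the expectation given $\mathcal F_k$. The inputs satisfy
\begin{align}
\Pb\left[a_k=\pi_{\theta_k}(s_k)\,|\,\mathcal F_{k-1},s_k\right]\ge1-\epsilon \label{eq:Greedy}
\end{align}
for some $0\le\epsilon<1$, and are otherwise arbitrary. We abbreviate
\begin{align*}
g=\gamma/\sqrt{1-\epsilon}.
\end{align*}

\subsection{The Prediction Defect}

The Bellman error of the scheme is the expected TD error
\begin{align*}
\bar\tau_\theta(s,a)=L(s,a)+\gamma\,\E[V_\theta(s_+)\,|\,s,a]-Q_\theta(s,a).
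\end{align*}
We will split its gradient into the \emph{regressor}
\begin{align*}
\phi(s,a)=\nabla l_\theta(s,a)+\nabla\lambda_\theta(s)-\gamma\,\E[\nabla\lambda_\theta(s_+)\,|\,s,a],
\end{align*}
which does not depend on $\theta$, and the \emph{prediction defect}
\begin{align}
\xi_\theta(s,a)=\gamma\nabla U^{N-1}_\theta(f(s,a))-\gamma\,\E[\nabla U^N_\theta(s_+)\,|\,s,a]. \label{eq:Defect}
\end{align}

\begin{Lemma}\label{lem:Sens}
Under Assumption \ref{ass:Unique}, the functions $\pi_\theta(s)$, $\nabla V_\theta(s)$ and $\nabla Q_\theta(s,a)$ are uniformly continuous in all their arguments, and
\begin{subequations}
\begin{align}
\nabla Q_\theta(s,\pi_\theta(s))&=\nabla V_\theta(s), \label{eq:Envelope}\\
-\nabla\bar\tau_\theta=\nabla Q_\theta-\gamma\,\E[\nabla V_\theta(s_+)\,|\,\cdot\,]&=\phi+\xi_\theta. \label{eq:Split}
\end{align}
\end{subequations}
\end{Lemma}
\begin{IEEEproof}
The objective \eqref{eq:OCP:cost} is continuous on the compact set $\Theta\times\Ss\times\As^n$, where we use the product topology if $n=\infty$. Its unique minimizer is therefore continuous in $(\theta,s)$. By Danskin's theorem, $\nabla U^n_\theta(s)$ is the $\theta$-gradient of the objective at that minimizer, hence it is continuous too. Compactness makes the continuity uniform. The tail of an optimal sequence for the horizon $N$ is optimal for the horizon $N-1$, which gives \eqref{eq:Envelope}. Identity \eqref{eq:Split} follows from the definitions.
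\end{IEEEproof}

The sensitivity $\nabla U^n_\theta$ is a discounted sum of cost features along the predicted trajectory, known in RL as a vector of successor features \cite{SF}. The defect compares this sum for the tail of the current plan with the same sum for the plan computed at the next time instant. It vanishes if the model is exact and $N=\infty$. The Bellman error is then affine in $\theta$, although $Q_\theta$ in general is not. For a linear approximator the situation is reversed, because of the minimization over the inputs.

\section{Convergence with an Inexact Model} \label{sec:Convergence}

We use a conditional excitation condition, as is customary in adaptive filtering \cite{Guo}, and we measure the defect against it.

\begin{Assumption}\label{ass:PE}
There are $m\ge1$, $\sigma>0$ and $\rho\ge0$ such that, for all $k$ and all $\theta\in\Theta$, almost surely
\begin{subequations}
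\begin{align}
M_k:=\frac1m\,\E_k\sum_{j=k}^{k+m-1}\phi(s_j,a_j)\phi(s_j,a_j)^\top&\succeq\sigma^2I, \label{eq:PE}\\
\frac1m\,\E_k\sum_{j=k}^{k+m-1}\xi_\theta(s_j,a_j)\xi_\theta(s_j,a_j)^\top&\preceq\rho^2M_k. \label{eq:Rho}
\end{align}
\end{subequations}
\end{Assumption}

If \eqref{eq:PE} holds and $|\xi_\theta(s,a)|\le\Delta$ everywhere, then \eqref{eq:Rho} holds with $\rho=\Delta/\sigma$. We can now state the main result.

\begin{theorem}\label{thm:Main}
Suppose that Assumptions \ref{ass:Unique} and \ref{ass:PE} hold, and that $g+2\rho^2<1$. Let $\theta_\star\in\Theta$ be arbitrary and set $b=\sup_{s,a}|\bar\tau_{\theta_\star}(s,a)|$. Then, for every $\theta_0\in\Theta$, the iterates of \eqref{eq:QL}--\eqref{eq:Greedy} satisfy almost surely
\begin{align}
\limsup_{k\to\infty}|\theta_k-\theta_\star|\le\frac{b}{\sigma\left(\sqrt{1-g-\rho^2}-\rho\right)}. \label{eq:Radius}
\end{align}
In particular, if $Q_{\theta_\star}=Q_\star$, then almost surely $\theta_k\to\theta_\star$, and $Q_{\theta_k}\to Q_\star$ and $\pi_{\theta_k}\to\pi_\star$ uniformly.
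\end{theorem}

The proof rests on a dissipation inequality for the learning process. With $z=\theta-\theta_\star$, we define the following scalar functions of $(\theta,s,a)$:
\begin{align*}
e=z^\top\phi,\qquad v=z^\top\xi_\theta,\qquad w=-\bar\tau_\theta-e.
\end{align*}
Integrating \eqref{eq:Split} from $\theta_\star$ to $\theta$ yields
\begin{align}
w=-\bar\tau_{\theta_\star}+\int_0^1z^\top\xi_{\theta_\star+tz}\,\mathrm dt. \label{eq:w}
\end{align}
For $g<1$ we also define
\begin{align*}
D=e^2-\frac{v^2+w^2}{1-g}.
\end{align*}
These four functions are bounded, and they are continuous in $\theta$ uniformly in $(s,a)$. A subscript $k$ denotes evaluation at $(\theta_k,s_k,a_k)$. All terms $o(\cdot)$ and $O(\cdot)$ below are uniform over the sample paths. Note that $\theta_{k+1}-\theta_k=O(\alpha_k)$.

\begin{Lemma}\label{lem:Diss}
Under Assumption \ref{ass:Unique} and for $g<1$,
\begin{align}
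|z_{k+1}|^2\le|z_k|^2-\alpha_kD_k+o(\alpha_k)+\nu_k, \label{eq:Diss}
\end{align}
where the series $\sum\nu_k$ converges almost surely.
\end{Lemma}
\begin{IEEEproof}
Define
\begin{align*}
q_k=z_k^\top\nabla Q_{\theta_k}(s_k,a_k),\quad p_k=\gamma\,\E_k\left[z_k^\top\nabla V_{\theta_k}(s_{k+1})\right].
\end{align*}
By \eqref{eq:Split} we have $q_k-e_k=p_k+v_k$. The projection is nonexpansive and $\E_k\tau_k=-(e_k+w_k)$, so that
\begin{align}
\E_k|z_{k+1}|^2\le|z_k|^2-2\alpha_kq_k(e_k+w_k)+O(\alpha_k^2). \label{eq:Step}
\end{align}
Young's inequality gives
\begin{align*}
2q_ke_k&=q_k^2+e_k^2-(p_k+v_k)^2\ge q_k^2+e_k^2-\frac{p_k^2}{g}-\frac{v_k^2}{1-g},\\
2q_kw_k&\ge-(1-g)q_k^2-\frac{w_k^2}{1-g}.
\end{align*}
Adding the two lines, we obtain
\begin{align}
2q_k(e_k+w_k)\ge D_k+gq_k^2-p_k^2/g. \label{eq:Young}
\end{align}

We next bound $p_k^2$ using the following time instant. On the event $a_{k+1}=\pi_{\theta_{k+1}}(s_{k+1})$, Lemma \ref{lem:Sens} yields
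\begin{align}
q_{k+1}=z_k^\top\nabla V_{\theta_k}(s_{k+1})+o(1). \label{eq:Next}
\end{align}
Given $\mathcal F_k$ and $s_{k+1}$, this event has probability at least $1-\epsilon$. By Jensen's inequality,
\begin{align}
\E_kq_{k+1}^2\ge(1-\epsilon)\frac{p_k^2}{\gamma^2}+o(1)=\frac{p_k^2}{g^2}+o(1). \label{eq:Jensen}
\end{align}
Combining \eqref{eq:Step}, \eqref{eq:Young} and \eqref{eq:Jensen} gives \eqref{eq:Diss} with
\begin{align*}
\nu_k={}&\left(|z_{k+1}|^2-\E_k|z_{k+1}|^2\right)+g\alpha_k\left(\E_kq_{k+1}^2-q_{k+1}^2\right)\\
&+g\alpha_k\left(q_{k+1}^2-q_k^2\right).
\end{align*}
The first two terms are martingale differences of size $O(\alpha_k)$. Their series converge almost surely since $\sum\alpha_k^2<\infty$. The series of the last term converges by Dirichlet's test, since $q_k$ is bounded and $\alpha_k$ decreases to zero.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:Main}]
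Let $k$ be a multiple of $m$, and sum \eqref{eq:Diss} over the window $j=k,\ldots,k+m-1$. In the term $\sum_j\alpha_jD_j$ we make three replacements. Replacing $\theta_j$ by $\theta_k$ costs $o(\alpha_k)$. Replacing $\alpha_j$ by $\alpha_k$ costs $O(\alpha_k-\alpha_{k+m})$, which is summable over the windows. Replacing the resulting sum by its expectation given $\mathcal F_k$ produces a martingale difference of size $O(\alpha_k)$. Hence
\begin{align}
|z_{k+m}|^2\le|z_k|^2-m\alpha_k\bar D_k+o(\alpha_k)+\nu_k', \label{eq:Window}
\end{align}
where $\bar D_k=\frac1m\E_k\sum_jD(\theta_k,s_j,a_j)$ and the series of the $\nu_k'$ converges almost surely.

For a function $h$ of $(\theta,s,a)$, let $\|h\|_k^2=\frac1m\E_k\sum_jh(\theta_k,s_j,a_j)^2$. Since $\xi_\theta$ is uniformly continuous in $\theta$, inequality \eqref{eq:Rho} extends to $\mathcal F_k$-measurable values of $\theta$. Assumption \ref{ass:PE}, identity \eqref{eq:w} and Minkowski's inequality then give
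\begin{align}
\|e\|_k\ge\sigma|z_k|,\quad\|v\|_k\le\rho\|e\|_k,\quad\|w\|_k\le\rho\|e\|_k+b. \label{eq:Norms}
\end{align}
Set $\omega=\sqrt{1-g-\rho^2}$. The condition $g+2\rho^2<1$ means that $\omega>\rho$. By \eqref{eq:Norms},
\begin{align*}
(1-g)\bar D_k&\ge\omega^2\|e\|_k^2-(\rho\|e\|_k+b)^2\\
&=\big((\omega-\rho)\|e\|_k-b\big)\big((\omega+\rho)\|e\|_k+b\big).
\end{align*}
Fix $r$ larger than the right-hand side of \eqref{eq:Radius}. If $|z_k|\ge r$, both factors are at least $(\omega-\rho)\sigma r-b>0$. Hence there is $c>0$ such that, for all late enough windows with $|z_k|\ge r$,
\begin{align*}
|z_{k+m}|^2\le|z_k|^2-c\,\alpha_k+\nu_k'.
\end{align*}
The sum of $\alpha_k$ over the multiples of $m$ diverges, so $|z_k|<r$ at infinitely many of them. Each excursion above $r$ starts from $|z_k|\le r+o(1)$. During the excursion, $|z_k|^2$ grows by at most a sum of consecutive terms $\nu_k'$, and these sums tend to zero by Cauchy's criterion. Within a window, $z_k$ moves by $o(1)$. Therefore $\limsup|z_k|\le r$, which proves \eqref{eq:Radius}.

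If $Q_{\theta_\star}=Q_\star$, then $b=0$, and the last claim follows from Lemma \ref{lem:Sens}.
\end{IEEEproof}

Some comments on Theorem \ref{thm:Main} are in order.
\begin{itemize}
\item No stationarity or mixing of the closed loop is assumed, and the initial policy may be arbitrarily poor.
\item The value $\epsilon=0$ is allowed. Only the regressor has to be excited, and the process noise may do so without any exploration.
\item The result also covers the batch policy updates of \cite{GZ} with a fixed batch length. If the policy in \eqref{eq:Greedy} uses parameters that are a bounded number of steps old, then \eqref{eq:Next} still holds by Lemma \ref{lem:Sens}, and the rest of the proof is unchanged.
\item The proof uses $\phi$ and $\xi_\theta$ only through \eqref{eq:Split} and Assumption \ref{ass:PE}. One may therefore move any bounded measurable function of $(s,a)$ from $\xi_\theta$ to $\phi$. We use this freedom only in Section \ref{sec:LQ:Model}.
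\end{itemize}

Condition \eqref{eq:PE} excludes redundant parameters, and parameters that appear only in the terminal cost. In these cases a guarantee on the Bellman error remains.

\begin{Corollary}\label{cor:NoPE}
Suppose that Assumption \ref{ass:Unique} holds, that $g<1$, and that $|\xi_\theta(s,a)|\le\Delta$ everywhere. Let $b$ be as in Theorem \ref{thm:Main}. Then, almost surely,
\begin{align*}
\limsup_{K\to\infty}\frac{\sum_{k<K}\alpha_k\bar\tau_{\theta_k}(s_k,a_k)^2}{\sum_{k<K}\alpha_k}\le\frac{6\,(b+\Delta\operatorname{diam}\Theta)^2}{1-g}.
\end{align*}
\end{Corollary}
\begin{IEEEproof}
Let $\bar b=b+\Delta\operatorname{diam}\Theta$, so that $|v|,|w|\le\bar b$. Summing \eqref{eq:Diss} shows that the weighted average of $D_k$ has a nonpositive upper limit. The weighted average of $e_k^2$ therefore has an upper limit of at most $2\bar b^2/(1-g)$. We conclude using $\bar\tau_\theta^2\le2e^2+2\bar b^2$.
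\end{IEEEproof}

\section{Sharpness of the Condition} \label{sec:Sharp}

The proof of Theorem \ref{thm:Main} chains several inequalities. We show next that an ENMPC scheme can make all of them nearly tight at once.

\begin{theorem}\label{thm:Sharp}
Let $0<\gamma<1$, $0\le\epsilon<1$ and $\rho\ge0$ satisfy $g+2\rho^2>1$. Then there are a deterministic real system with finitely many states, an initial state, an exploration rule satisfying \eqref{eq:Greedy}, and an ENMPC scheme with $N=\infty$ and $\Theta=[0,2]$, such that:
\begin{itemize}
\item[(i)] Assumptions \ref{ass:Unique} and \ref{ass:PE} hold with the given $\rho$, and $\theta=0$ yields $l_\theta=\hat L=L$ and $Q_\theta=Q_\star$.
\item[(ii)] For $\theta\ge1$, the input $\pi_\theta(s)$ is suboptimal at every state.
\item[(iii)] For each $\theta_0>1$ there is a constant $C$, independent of the step sizes, such that
\begin{align*}
\Pb[\theta_k\ge1\text{ for all }k]\ge1-C\textstyle\sum_k\alpha_k^2.
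\end{align*}
\item[(iv)] If $\rho=0$, the model is exact. If $\rho>0$, replacing the model by the real dynamics, with everything else unchanged, gives $\theta_k\to0$ almost surely.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
If $\rho>0$, we first lower $\epsilon$ if necessary so that $1-2\rho^2<g<1$. This only strengthens \eqref{eq:Greedy}. If $\rho=0$, we have $g>1$. Let $\kappa=1-\epsilon$.

\emph{1) The underlying chain.} Let $\As=\{-1\}\cup[0,1]$, and consider a position $j\in\{0,\ldots,n\}$, with indices taken modulo $n+1$. Any input in $[0,1]$ moves $j$ to $j+1$, and the input $-1$ resets $j$ to $0$. The exploration rule applies the reset with probability $\epsilon$, independently of the past, and the ENMPC policy will never select it. Let $X_k$ consist of the position at time $k$ and the indicator of a reset at time $k$. Then $X_k$ is an irreducible finite Markov chain whose law does not depend on $\theta$. (If $\epsilon=0$, we discard its reset states.)

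The stationary probability of being at $j$ without a reset is $c_0\kappa^j$ for some $c_0>0$. We equip $\mathbb R^{n+1}$ with the inner product $\langle q,q'\rangle=c_0\sum_j\kappa^jq_jq_j'$ and the associated norm $\|\cdot\|$. In the rest of this proof, $q$, $p$ and $e$ denote vectors of this space. For $h\ge0$ with $h_0=0$ and $c_0\sum_jh_j^2=1$, we set
\begin{align*}
q_j=-\kappa^{-j/2}h_j,\qquad p_j=\gamma q_{j+1}=-g\kappa^{-j/2}h_{j+1}.
\end{align*}
Then $q,p\le0$ and, with $r=c_0\sum_jh_jh_{j+1}$,
\begin{align*}
\|q\|=1,\qquad\|p\|=g,\qquad\langle q,p\rangle=gr.
\end{align*}
If $h_j$ is proportional to $t^{j-1}$ for $j\ge1$ and $t$ runs through $[0,1]$, then $r$ moves continuously from $0$ to $1-1/n$. Any $r\in[0,1)$ can therefore be obtained for $n$ large enough.

We now choose vectors $e\neq0$ and $\xi^\pm$ such that
\begin{align}
e+\xi^+=q-p,\quad\xi^-\ge\xi^+,\quad\langle q,e+\xi^-\rangle<0. \label{eq:Vectors}
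\end{align}
If $\rho=0$, we take $r>1/g$, $e=q-p$ and $\xi^\pm=0$, so that $\langle q,e\rangle=1-gr<0$. If $\rho>0$, we take $r=g$ and
\begin{align*}
e=q-p/g,\qquad\xi^+=(1-g)\,p/g,\qquad\xi^-=-\beta q,
\end{align*}
where $1-g<\beta<\rho\sqrt{2(1-g)}$. Such a $\beta$ exists precisely because $g+2\rho^2>1$. We have $\xi^-\ge0\ge\xi^+$ and $\langle q,e+\xi^-\rangle=1-g-\beta<0$, so \eqref{eq:Vectors} holds. Moreover, $\|e\|^2=2(1-g)$, $\|\xi^+\|=1-g$ and $\|\xi^-\|=\beta$, so that
\begin{align}
\|\xi^\pm\|<\rho\|e\|. \label{eq:Slack}
\end{align}

\emph{2) The system and the scheme.} Let $0<\eta<1$ be small. The state is $s=(j,y)$ with $y\in\mathbb R^2$. The real system starts from $j=0$ and always has $y=\bar y:=(\eta,0)$. The model predicts the position correctly, and is exact for the reset. For $a\in[0,1]$ it predicts
\begin{align*}
\hat y_+=\bar y+\gamma^{-1}\left(\xi^-_j-\xi^+_j,\ \xi^+_j\right).
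\end{align*}
The set $\Ss$ consists of all positions combined with $\bar y$ and these finitely many values of $y$. By \eqref{eq:Vectors}, $y_1>0$ on $\Ss$. We set $\lambda_\theta=0$, $l_\theta(s,-1)=K$ and, for $a\in[0,1]$,
\begin{align*}
l_\theta(s,a)=\theta(e_j+y_2)+y_1\left(\theta a+1-a-\tfrac\eta2(1-a^2)\right).
\end{align*}
Here $K>2\bar l/(1-\gamma)$, where $\bar l$ bounds $|l_\theta(s,a)|$ for $a\in[0,1]$ and $\theta\in\Theta$. The real cost $L$ is $l_\theta$ at $\theta=0$. It is nonnegative and vanishes exactly at $a=1$. Hence $V_\star=0$, $\pi_\star=1$ and $\hat L=L$.

By the choice of $K$, an optimal sequence contains no reset. The other inputs all have the same effect on the dynamics, and the cost is strictly convex in them. The unique optimal sequence is therefore constant, with value
\begin{align*}
\pi(\theta)=\min\{1,\max\{0,(1-\theta)/\eta\}\}.
\end{align*}
This proves Assumption \ref{ass:Unique} and statement (ii).

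\emph{3) Excitation.} The predicted successor does not depend on $y$, so that
\begin{align*}
\nabla V_\theta(j,y)=\nabla V_\theta(j,\bar y)+y_2+(y_1-\eta)\pi(\theta).
\end{align*}
Along the real trajectory, $\phi$ and $\xi_\theta$ thus vanish at the resets, and are otherwise given by
\begin{align}
\phi=e_j+\eta a,\qquad\xi_\theta=(1-\pi(\theta))\,\xi^+_j+\pi(\theta)\,\xi^-_j. \label{eq:Example:Split}
\end{align}
As $m\to\infty$, the conditional window averages of a function of $X_k$ converge to its stationary mean, uniformly in the starting point. In this limit, the root mean square of $\phi$ is at least $\|e\|-\eta$, and that of $\xi_\theta$ is at most $\max\|\xi^\pm\|$. By \eqref{eq:Slack}, or because $\xi^\pm=0$, Assumption \ref{ass:PE} holds for $\eta$ small and $m$ large. This completes (i). With the exact model, the optimal inputs and the regressor are the same and $\xi_\theta=0$. Theorem \ref{thm:Main} then gives (iv).

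\emph{4) The trap.} For $\theta\ge1$ we have $\pi(\theta)=0$. By \eqref{eq:Split}, \eqref{eq:Vectors} and \eqref{eq:Example:Split}, the numbers $\psi_j=\nabla V_\theta(j,\bar y)$ satisfy $\psi_j-\gamma\psi_{j+1}=q_j-\gamma q_{j+1}$, hence $\psi=q$. At a reset, $\nabla Q_\theta=\gamma q_0=0$. The system is deterministic, so the TD error equals $\bar\tau_\theta$, which we obtain by integrating \eqref{eq:Split} from $0$ to $\theta$. Since $\int_0^1\pi(t)\,\mathrm dt=1-\eta/2$, the update for $\theta_k\ge1$ reads $\theta_{k+1}=\Pi(\theta_k+\alpha_kF(\theta_k,X_k))$, where $F=0$ at a reset and otherwise
\begin{align*}
F=-q_j\left(\theta(e_j+\xi^+_j)+(1-\tfrac\eta2)(\xi^-_j-\xi^+_j)\right).
\end{align*}
As $\eta\to0$, the stationary mean of $F(1,\cdot)$ tends to $-\langle q,e+\xi^-\rangle>0$. We take $\eta$ small enough for this mean to be positive.

Given $\theta_0>1$, choose $0<c\le\frac12$ such that $1+c<\theta_0$ and such that $\underline F(X)=\min_{1\le\theta\le1+c}F(\theta,X)$ has a positive stationary mean. The Poisson equation of the finite irreducible chain $X_k$ provides a function $\chi$ with
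\begin{align*}
\underline F(X_k)\ge\chi(X_k)-\E_k\chi(X_{k+1}).
\end{align*}
Let $S_k=\sum_{i<k}\alpha_i(\chi(X_i)-\E_i\chi(X_{i+1}))$. By summation by parts, $S_k$ differs by at most $2\alpha_0\max|\chi|$ from a martingale with increments $O(\alpha_i)$. Doob's inequality gives $\E\sup_kS_k^2\le C'\sum\alpha_k^2$.

Let $\bar F=\max|F|$ for $1\le\theta\le2$. We claim that if the iterates ever drop below $1$, then
\begin{align}
c\le\alpha_0\bar F+2\sup_k|S_k|. \label{eq:Escape}
\end{align}
We may assume that $\alpha_0\bar F<c$. Let $k_2$ be the first time with $\theta_k<1$, and let $k_1-1$ be the last earlier time with $\theta_k>1+c$. Then $\theta_{k_1}\ge1+c-\alpha_0\bar F$. For $k_1\le k<k_2$ we have $1\le\theta_k\le1+c$ and the projection is inactive. Hence $1>\theta_{k_2}\ge\theta_{k_1}+S_{k_2}-S_{k_1}$, which proves \eqref{eq:Escape}. Markov's inequality applied to the square of the right-hand side of \eqref{eq:Escape} yields (iii).
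\end{IEEEproof}

In this construction, the model error is invisible to the representation theory. The wrong model and the exact one both yield $Q_\star$ with the unmodified cost $L$, and they differ only in whether $Q$-learning finds that cost. The case $\rho=0$ shows that too much exploration, namely $\epsilon>1-\gamma^2$, can cause failure even with an exact model and an infinite horizon.

The threshold \eqref{eq:Condition} belongs to the update direction $\nabla Q_\theta$, and it can be relaxed by updating the first stage only. The resulting algorithm is close in spirit to the reward correction of \cite{OSVI}.

\begin{Corollary}\label{cor:FirstStage}
Suppose that $\lambda_\theta$ does not depend on $\theta$, and replace $\nabla Q_{\theta_k}$ in \eqref{eq:QL:update} by $\phi=\nabla l_\theta$. Let Assumptions \ref{ass:Unique} and \ref{ass:PE} hold with $\rho<1$. Then, even without \eqref{eq:Greedy}, almost surely
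\begin{align*}
\limsup_{k\to\infty}|\theta_k-\theta_\star|\le\frac{b}{\sigma(1-\rho)},
\end{align*}
with $\theta_\star$ and $b$ as in Theorem \ref{thm:Main}.
\end{Corollary}
\begin{IEEEproof}
Inequality \eqref{eq:Step} holds with $e_k$ in place of $q_k$, so \eqref{eq:Diss} holds with $D=2e(e+w)$. By \eqref{eq:Norms}, $\bar D_k\ge2\|e\|_k((1-\rho)\|e\|_k-b)$. We conclude as in the proof of Theorem \ref{thm:Main}.
\end{IEEEproof}

\section{Constrained Linear MPC} \label{sec:Linear}

We now bound the prediction defect in terms of the horizon and of the mean one-step error
\begin{align*}
\delta=\sup_{s,a}\E\left[\,|s_+-f(s,a)|\,\big|\,s,a\right],
\end{align*}
which includes the process noise. The real system may be nonlinear, and the input constraints may be active.

\begin{Assumption}\label{ass:Linear}
The sets $\Ss$ and $\As$ are convex, and $f(s,a)=\hat As+\hat Ba$ with $\hat A$ Schur stable. For some $\mu>0$ and all $\theta\in\Theta$, the functions $l_\theta(s,a)-\frac\mu2|a|^2$ and $\Vf_\theta(s)$ are convex. The functions $l_\theta$, $\Vf_\theta$, $\nabla l_\theta$ and $\nabla\Vf_\theta$ are Lipschitz in $(s,a)$.
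\end{Assumption}

\begin{Lemma}\label{lem:Linear}
Under Assumption \ref{ass:Linear}, Assumption \ref{ass:Unique} holds and
\begin{align*}
|\xi_\theta(s,a)|^2\le C_0\,(\delta+\gamma^N).
\end{align*}
The constant $C_0$ depends neither on $N$ nor on the real system. It depends on the model only through upper bounds on $|\hat B|$ and $\sum_j\gamma^j|\hat A^j|$.
\end{Lemma}
\begin{IEEEproof}
Let $J^n(s,u)$ be the objective \eqref{eq:OCP:cost}, and let $|u|_\gamma^2=\sum_j\gamma^j|u_j|^2$. The function $J^n(s,\cdot)$ is $\mu$-strongly convex in this norm, which gives uniqueness. The predicted states satisfy
\begin{align*}
\sum_j\gamma^j|x_j-x_j'|\le C\Big(|s-s'|+\sum_j\gamma^j|u_j-u_j'|\Big),
\end{align*}
and the last sum is at most $|u-u'|_\gamma/\sqrt{1-\gamma}$. Hence $J^n$ and $\nabla J^n$ are Lipschitz in $(s,u)$, uniformly in $n$ and $\theta$. Moreover, passing from the horizon $N$ to $N-1$ by dropping the last input changes them by at most $C\gamma^N$.

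Fix $\hat s,s'\in\Ss$ and set $d=|s'-\hat s|+\gamma^N$. Let $u$ be optimal for the horizon $N-1$ from $\hat s$. Let $u'$ be the optimal sequence for the horizon $N$ from $s'$, with its last input dropped if $N$ is finite. Extending $u$ by an arbitrary input gives a candidate for the horizon $N$, so that
\begin{align*}
J^{N-1}(\hat s,u')\le U^N_\theta(s')+Cd\le J^{N-1}(\hat s,u)+2Cd.
\end{align*}
Strong convexity gives $|u-u'|_\gamma^2\le4Cd/\mu$. Since $d$ is bounded, it follows that
\begin{align*}
|\nabla U^{N-1}_\theta(\hat s)-\nabla U^N_\theta(s')|^2\le C\left(d+|u-u'|_\gamma\right)^2\le C_0\,d.
\end{align*}
We set $\hat s=f(s,a)$ and $s'=s_+$, and apply Jensen's inequality in \eqref{eq:Defect}.
\end{IEEEproof}

\begin{Corollary}\label{cor:Linear}
Under Assumption \ref{ass:Linear} and the excitation condition \eqref{eq:PE}, the conclusions of Theorem \ref{thm:Main} hold whenever
\begin{align*}
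\delta+\gamma^N<\frac{\sigma^2(1-g)}{2C_0}.
\end{align*}
\end{Corollary}
\begin{IEEEproof}
By Lemma \ref{lem:Linear}, \eqref{eq:Rho} holds with $\rho^2=C_0(\delta+\gamma^N)/\sigma^2$.
\end{IEEEproof}

The excitation level $\sigma$ need not deteriorate as the model improves or the horizon grows. Suppose, for instance, that the real system is linear and controllable, of order $n_s$, with additive i.i.d.\ noise. Let the entries of $\phi$ be linearly independent polynomials. Let $\As$ have a nonempty interior, and draw the input uniformly from it with probability $\epsilon>0$. With probability $\epsilon^{n_s+1}$, the $n_s+1$ inputs that follow time $k$ are all exploratory. The last of the resulting state-input pairs is then the sum of a fixed random vector having a density and an independent bounded shift. A nonzero polynomial does not vanish almost everywhere, so by compactness \eqref{eq:PE} holds with $m=n_s+2$ and a $\sigma$ independent of $f$ and $N$.

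\section{Analytical Case Study: Linear-Quadratic Schemes} \label{sec:LQ}

Corollary \ref{cor:Linear} treats the model error and the horizon alike. When only the linear and constant terms of a quadratic cost are learned, the defect can be computed, and the two play different roles.

\subsection{Wrong Model and Infinite Horizon} \label{sec:LQ:Model}

Let Assumption \ref{ass:Linear} hold with $N=\infty$, and let $l_\theta$ be quadratic with a Hessian that does not depend on $\theta$. Suppose that all optimal inputs lie in the interior of $\As$. The optimality conditions of \eqref{eq:OCP} are then affine in $(s,\theta,u)$, so the optimal sequence is affine in $(s,\theta)$. Therefore
\begin{align*}
\nabla U^\infty_\theta(s)=c+Gs+H\theta
\end{align*}
for a vector $c$ and matrices $G$ and $H$, and
\begin{align*}
\xi_\theta(s,a)=\gamma\,G\left(f(s,a)-\E[s_+\,|\,s,a]\right).
\end{align*}
This defect does not depend on $\theta$ and can be moved into the regressor. If the new regressor satisfies \eqref{eq:PE} and $\epsilon<1-\gamma^2$, then Theorem \ref{thm:Main} applies with $\rho=0$, however wrong the model is.

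\subsection{Exact Model and Finite Horizon}

Consider $\Ss=\As=\Theta=[0,R]$, $\epsilon=0$, $2\le N<\infty$, and
\begin{align*}
s_+=f(s,a)=a,\quad L=\tfrac12a^2,\quad l_\theta=\tfrac12a^2+\theta(1+s-a).
\end{align*}
We take $\lambda_\theta=0$ and $\Vf_\theta=V_\star=0$. The model and the terminal cost are exact, and $\theta_\star=0$ yields $Q_\star$ and the optimal policy $\pi_\star=0$.

In \eqref{eq:OCP}, the last optimal input is $\theta$ and all earlier ones are $(1-\gamma)\theta$. For $n\ge1$ this gives
\begin{align*}
U^n_\theta(s)=\theta\left(s+\frac{1-\gamma^n}{1-\gamma}\right)-\frac{1-\gamma+\gamma^n}{2}\,\theta^2.
\end{align*}
Hence $\xi_\theta=-\gamma^N(1+(1-\gamma)\theta)$, whose largest magnitude is
\begin{align*}
\Delta_N=\gamma^N\left(1+(1-\gamma)R\right).
\end{align*}
The regressor is $\phi(s_k,a_k)=1+s_k-s_{k+1}$, and its average over $m$ steps is at least $1-R/m$. Thus \eqref{eq:PE} holds with $\sigma$ arbitrarily close to $1$. By Theorem \ref{thm:Main}, $\theta_k\to0$ from every initial guess if $2\Delta_N^2<1-\gamma$.

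Suppose instead that $\Delta_N>1$. This is equivalent to $R>\vartheta$, where $\vartheta=(\gamma^{-N}-1)/(1-\gamma)$. For the applied input $a=(1-\gamma)\theta$ we compute
\begin{align*}
\bar\tau_\theta&=-\theta\left(s-a+(1-\gamma)\gamma^N(\vartheta-\theta/2)\right),\\
\nabla Q_\theta&=s-a+\gamma^N(\vartheta-\theta).
\end{align*}
For $k\ge1$ we have $s_k-a_k=(1-\gamma)(\theta_{k-1}-\theta_k)=O(\alpha_0)$, so that
\begin{align*}
\tau_k\nabla Q_{\theta_k}=(1-\gamma)\gamma^{2N}\theta_k(\theta_k-\vartheta)\left(\vartheta-\tfrac{\theta_k}{2}\right)+O(\alpha_0).
\end{align*}
Let $\theta_0>\vartheta$, and fix a closed interval of positive length inside $(\vartheta,\min\{\theta_0,2\vartheta\})$. For $\alpha_0$ small enough, every step is shorter than this interval, and every step taken from it goes upwards. The iterates therefore stay above $\vartheta$, and the policy stays bounded away from the optimal one.

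For fixed $\gamma$, the horizon needed for global convergence in this example is thus $\log R/\log(1/\gamma)+O(1)$ as $R\to\infty$, although every horizon represents the optimal policy exactly.

\section{Conclusions}

We have shown that the model and the horizon of an ENMPC scheme affect whether $Q$-learning finds the cost that makes the scheme optimal. For discounted problems on compact sets, with affinely parametrized costs containing the right ones, unique solutions and persistent excitation, projected $Q$-learning converges globally under the single condition $\gamma/\sqrt{1-\epsilon}+2\rho^2<1$. Apart from the case of equality, no weaker condition on $(\gamma,\epsilon,\rho)$ suffices. The sharpness is a worst-case statement, and a particular scheme may well converge beyond the threshold.

Our analysis does not cover learned model or constraint parameters, schemes with several optimal solutions, or undiscounted problems. These extensions, and tighter values of the constant in Lemma \ref{lem:Linear}, are left for future work.

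\end{document}
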